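# On the Number of Distribution-Weighted Rules Needed for Efficient Multiple-Source Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to combine predictors trained on $k$ source domains into one predictor that is accurate on every mixture of the sources. A single distribution-weighted rule with excess loss at most $\delta$ exists by Brouwer's theorem, whereas multiplicative weights returns an average of $O(\delta^{-2}\log k)$ such rules. We ask how many rules a polynomial-time algorithm needs. We propose an algorithm that uses $\lceil 2/\delta^2\rceil$ rules for any convex loss bounded by one, and $\lceil 8/\delta\rceil$ rules for the squared loss, whatever the number of sources. We then prove that for every fixed $r$, finding an accurate average of $r$ rules is PPAD-hard. Furthermore, for every $\gamma>0$, even $2^{(\log(k/\delta))^{1-\gamma}}$ rules do not suffice unless PPAD has quasi-polynomial algorithms. Under a PCP hypothesis for PPAD, the lower bound is polynomial in $1/\delta$, so the required number of rules is $\delta^{-\Theta(1)}$.

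## 1. Introduction

Multiple-source adaptation is a model for reusing trained predictors when the test distribution is uncertain. The model consists of source distributions, a loss function, and one predictor per source. Each predictor has loss at most $\epsilon$ on its own source, and the objective is to match this loss on an unknown mixture of the sources. Mansour, Mohri and Rostamizadeh [18] showed that fixed convex combinations of the predictors can fail badly. They also showed that some *distribution-weighted rule*, which weights each predictor by a rescaled density of its source, has loss at most $\epsilon+\delta$ on all mixtures at once.

Their proof is a fixed-point argument and gives no algorithm. Hoffman, Mohri and Zhang [14] identified the computation of the weights as a key question, and proposed a method that is guaranteed to reach a stationary point. A global guarantee is available if one accepts an average of several rules, but the standard bound on their number grows with the number of sources. In this paper, we bound the number of rules that efficient computation requires, from above and from below.

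### 1.1. Main Contributions

- We propose a polynomial-time algorithm whose number of rules does not depend on $k$. It uses $O(\delta^{-2})$ rules for bounded convex losses and $O(\delta^{-1})$ rules for the squared loss.
- We prove that no fixed number of rules suffices. For every $r$, the problem with $r$ rules and inverse-polynomial $\delta$ is PPAD-hard for the squared, absolute and cross-entropy losses.
- We show that the number of rules must be almost polynomial in $1/\delta$, unless PPAD has quasi-polynomial algorithms.
- Under a PCP hypothesis for PPAD, we show that $\delta^{-\Omega(1)}$ rules are needed for every small constant $\delta$. This matches the algorithm up to the constant in the exponent.

### 1.2. Connections to Prior Works

Distribution-weighted rules were introduced in [18, 19]. The algorithms of [14, 5] search for one rule by difference-of-convex programming. Averaging the iterates of a no-regret method is a standard route to robust predictors [11, 3], and no-regret dynamics were recently used to gate generative experts [6].

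Our algorithm has two loops. The outer analysis is that of projected gradient descent [22], with a weighting like that of [17] in the strongly convex case. The inner loop resembles an ascending-price auction [12]. The new point is that the inner loop can replace a projection in $k$ different norms simultaneously.

Our lower bound reduces from Pure-Circuit [8]. Repeating a hard problem along a tree of depth $O(\log r)$, in order to defeat mixtures of $r$ components, is an idea from lower bounds for sparse equilibria [10, 1, 20]; see also [13]. Our potential is a product of fair bets in the sense of [21]. To our knowledge, its realization by source distributions is new, as is the control of the accuracy independently of the circuit size.

### 1.3. Paper Outline

Section 2 gives the definitions and assumptions. Section 3 presents the algorithm and the main theorems, and Section 4 compares them with earlier guarantees. Section 5 contains the proofs, with three technical lemmas deferred to the appendix. Section 6 concludes.

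## 2. Preliminaries

*Notations and Definitions.* We write $\Delta_k$ for the probability simplex, $\mathbf 1$ for the all-ones vector, $e_j$ for a standard basis vector, and $[t]_+=\max\{t,0\}$. Inequalities and absolute values of vectors are coordinatewise. The symbol $\operatorname{avg}$ denotes a uniform average.

### 2.1. Multiple-Source Adaptation

The sources $D_1,\dots,D_k$ are distributions on a countable set $\mathcal X\times\mathcal Y$. They share the conditional law of the label $y$ given $x$, and $D_i(x)$ denotes the marginal. The predictors $h_i$ map $\mathcal X$ to a convex set $\mathcal K$. For a loss $L$, let
$$\mathcal L_i(h)=\mathbb E_{D_i}L(h(x),y),\qquad \epsilon_i=\mathcal L_i(h_i),\qquad \epsilon=\max_i\epsilon_i .$$
For a real function $u$ of $(x,y)$, let $\|u\|_i^2=\mathbb E_{D_i}u^2$. For functions $\phi_1,\dots,\phi_k$ and a positive vector $z$, let
$$\phi_z=\sum_{i=1}^k\frac{z_iD_i(x)}{D_z(x)}\,\phi_i,\qquad D_z(x)=\sum_{j=1}^k z_jD_j(x).$$

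**Definition 2.1** (Distribution-Weighted Rule). A *rule* is a predictor $h_z$. When $\mathcal X$ is finite, we also count as rules the smoothed predictors of [18]. These take $z\ge0$ and replace each $z_iD_i(x)$ by $z_iD_i(x)+\eta$, for some $\eta>0$.

### 2.2. Accurate Ensembles

**Definition 2.2** (Accurate Ensemble). An *$r$-ensemble* is a convex combination $\bar h$ of at most $r$ rules. It is *$\delta$-accurate* if $\mathcal L_i(\bar h)\le\epsilon+\delta$ for every $i$.

The expected loss is linear in the distribution, so a $\delta$-accurate ensemble has loss at most $\epsilon+\delta$ on every mixture of the sources. For continuous convex losses, a $\delta$-accurate $1$-ensemble exists for every $\delta>0$ [18, 14].

### 2.3. Pure-Circuit

A Pure-Circuit instance has a set $V$ of $n$ nodes, each the output of exactly one gate. Each gate involves three distinct nodes. An assignment gives each node a value in $\{0,1,\bot\}$, and the gates impose the following constraints.

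- A NOR gate has two inputs and one output. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Finding an assignment that satisfies every gate is PPAD-complete [8, Theorem 2.1]. We assume throughout that each node is an input of at most one gate. This preserves hardness, since a node can be copied by a tree of PURIFY gates.

### 2.4. Assumptions

**(A.1)** (Convex Bounded Loss) The loss $L(\cdot,y)$ is convex, and $L(h_i(x),y)\in[0,1]$.

**(A.2)** (Model of Computation) The learner can draw labeled samples from each source and evaluate all $D_j(x)$, $h_j(x)$ and losses. Our lower bounds hold even when the whole instance is given as a table of rational numbers.

The lower bounds concern a fixed convex loss with the following property.

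**(A.3)** (Nondegenerate Loss) The set $\mathcal K$ is an interval with $1/2$ in its interior. For some label $y_0$, the function $\ell=L(\cdot,y_0)$ is twice continuously differentiable near $1/2$, with $0<\ell(1/2)<1$ and $\ell'(1/2)>0$.

The squared, absolute and binary cross-entropy losses satisfy (A.3) with $y_0=0$. The last assumption is used only in Theorem 3.5(iii). It is a Pure-Circuit version of the PCP conjecture for PPAD [2]; see also [9].

**(A.4)** (PCP Hypothesis) For some constant $\nu\in(0,1/2]$, it is PPAD-hard to find an assignment that violates fewer than $\nu n$ gates.

## 3. Ascending-Weight Algorithm

We first describe the algorithm and analyze its efficiency. We then state the lower bound. All proofs are in Section 5.

### 3.1. The Algorithm

Fix functions $\phi_1,\dots,\phi_k$ and a reference function $u$, all with values in $[0,1]$. Define
$$\operatorname{gap}_i(z)=\|\phi_z-\phi_i\|_i^2-\|u-\phi_i\|_i^2 .$$
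This is the mean under $D_i$ of a function bounded by one, so it can be estimated from samples of source $i$. The inner loop makes all $k$ gaps small. The outer loop then moves the reference in a direction of smaller loss.

> **Algorithm 1.** *Inputs:* the number of rules $r$, a tolerance $\xi\in(0,1]$ and, for a general loss, a step size $\beta>0$.
>
> *Initialize.* For a general loss, let $\phi_i=L(h_i(x),y)$ and $u_1=0$. For the squared loss with predictions and labels in $[0,1]$, let $\phi_i=h_i$ and $u_1=y$.
>
> For $t=1,\dots,r$:
>
> 1. Set $z=\mathbf 1$ and $u=u_t$.
> 2. Estimate every $\operatorname{gap}_i(z)$ to within $\xi/4$. If some estimate exceeds $3\xi/4$, multiply one such $z_i$ by $1+\xi/8$ and repeat this step. Otherwise set $z^t=z$.
> 3. For a general loss, set $u_{t+1}=[\phi_{z^t}-\beta]_+$. For the squared loss, set $u_{t+1}=\beta_t\phi_{z^t}+(1-\beta_t)y$, where $\beta_t=t/(t+2)$.
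>
> *Output* $\bar h=\sum_t\alpha_th_{z^t}$. For a general loss $\alpha_t=1/r$, and for the squared loss $\alpha_t\propto t(t+1)/(t+2)$.

### 3.2. Analysis of Efficiency

The next two statements assume that the estimates in Step 2 have the stated accuracy.

**Lemma 3.1** (Simultaneous Projection). *In each round, Step 2 makes at most $T=16k\xi^{-1}\ln(1+4/\xi)$ updates, and*
$$\|\phi_{z^t}-\phi_i\|_i^2\le\|u_t-\phi_i\|_i^2+\xi\qquad\text{for all } i. \tag{3.1}$$

**Proposition 3.2** (Dimension-Free Convergence). *For every source $i$, the output satisfies:*

*(i) for a general loss,* $\ \mathcal L_i(\bar h)\le\epsilon_i+\dfrac{\epsilon_i}{2\beta r}+\dfrac{\beta^2+\xi}{2\beta}$;

*(ii) for the squared loss,* $\ \mathcal L_i(\bar h)\le\left(1+\dfrac4r\right)(\epsilon_i+r\xi)$.

**Theorem 3.3** (Ensemble Size Independent of the Number of Sources). *Suppose (A.1) and (A.2) hold, and let $\delta,\rho\in(0,1)$. With time and samples polynomial in $k$, $1/\delta$ and $\log(1/\rho)$, Algorithm 1 returns an ensemble of $\lceil2/\delta^2\rceil$ rules that, with probability at least $1-\rho$, satisfies*
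$$\mathcal L_i(\bar h)\le\epsilon_i+\delta\qquad\text{for all } i.$$
*For the squared loss on $[0,1]$, $\lceil8/\delta\rceil$ rules suffice. If the instance is given as a table, the algorithm is deterministic and polynomial in the table size and $1/\delta$.*

### 3.3. Lower Bound on the Ensemble Size

All three lower bounds come from one reduction. Its accuracy depends on the fraction of gates that may be violated, but not otherwise on the size of the circuit.

**Proposition 3.4** (From Circuits to Sources). *Fix a convex loss satisfying (A.3). Let a Pure-Circuit instance on $n$ nodes, a rational $\nu\in(0,1/2]$ and an integer $r\ge1$ be given. In time $(n/\nu)^{O(\log 2r)}$ one can construct an adaptation instance and an accuracy*
$$\delta\ge\nu^{O(\log 2r)}$$
*such that every $\delta$-accurate $r$-ensemble yields, in polynomial time, an assignment that violates fewer than $\nu n$ gates. The implied constants depend only on the loss.*

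**Theorem 3.5** (Hardness of Small Ensembles). *Fix a convex loss satisfying (A.3).*

*(i) For every fixed $r$, finding a $\delta$-accurate $r$-ensemble is PPAD-hard, even when $1/\delta$ is polynomial in the input size.*

*(ii) Let $\gamma\in(0,1)$. Suppose an algorithm runs in time polynomial in the input size and $1/\delta$, and always returns a $\delta$-accurate ensemble of at most $2^{(\log(k/\delta))^{1-\gamma}}$ rules. Then every problem in PPAD can be solved in quasi-polynomial time.*

*(iii) Under (A.4), there is $c>0$ such that, for every sufficiently small constant $\delta$, finding a $\delta$-accurate ensemble of at most $\delta^{-c}$ rules is PPAD-hard.*

## 4. Connection to Prior Works

Hoffman et al. [14] compute a rule from the program
$$\min_{z\in\Delta_k}\ \max_i\ \Big(\mathcal L_i(h_z)-\sum_jz_j\mathcal L_j(h_z)\Big). \tag{4.1}$$
They report that their method reaches the global optimum in experiments, and note that they do not prove this. With $\phi_i=L(h_i(x),y)$, convexity gives
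$$\sum_jz_j\mathcal L_j(h_z)\le\sum_jz_j\mathbb E_{D_j}\phi_z=\sum_jz_j\epsilon_j . \tag{4.2}$$
A point of value at most $\delta$ in (4.1) is therefore a $\delta$-accurate rule. Theorem 3.5(i) shows that a polynomial convergence guarantee would put PPAD in polynomial time, even if any fixed number of candidate rules could be averaged.

By (4.2), multiplicative weights over the sources [11, 3] gives a $\delta$-accurate ensemble of $O(\delta^{-2}\log k)$ rules. For general packing problems, the factor $\log k$ cannot be removed from methods that average oracle answers [16]. Theorem 3.3 removes it by using a property of distribution-weighted rules that is stronger than (4.2): each one solves a weighted least-squares problem.

Our reduction uses the vector fields
$$E_{a,w}(z)=a\,\frac{w\cdot z}{a\cdot z}-w,\qquad a>0 . \tag{4.3}$$
For $w\ge0$, this is the excess demand at prices $z$ of a trader with Leontief utility and endowment $w$. Such markets are PPAD-hard to equilibrate [4, 15], which is the closest analogue of the case $r=1$. Those results concern a single price vector. To handle ensembles, we approximate a specially designed field by sums of fields (4.3), in the spirit of the Sonnenschein–Mantel–Debreu theorem [7].

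## 5. Proofs of Main Results

### 5.1. Proof of Lemma 3.1

The stopping rule gives (3.1), so it remains to count the updates.

At each point $(x,y)$, the value $\phi_z$ is the mean of the $\phi_j$ with weights $z_jD_j(x,y)$. Hence $\phi_z$ minimizes $\sum_jz_j\|f-\phi_j\|_j^2$ over all functions $f$. It follows that
$$Q(z)=-\sum_jz_j\operatorname{gap}_j(z)\ge0 .$$
Also $Q(\mathbf 1)\le k$.

Suppose coordinate $i$ is updated, producing $z'$. Then $\operatorname{gap}_i(z)>\xi/2$. We have
$$\phi_{z'}-\phi_i=\frac{D_z}{D_{z'}}(\phi_z-\phi_i),\qquad \Big(\frac{D_z}{D_{z'}}\Big)^2\ge(1+\xi/8)^{-2}\ge1-\xi/4,$$
so $\operatorname{gap}_i(z')>\xi/4$. The minimizing property gives $\sum_jz_j\operatorname{gap}_j(z')\ge\sum_jz_j\operatorname{gap}_j(z)$. Therefore
$$Q(z')\le Q(z)-(z_i'-z_i)\,\xi/4 .$$
Summing over the updates shows that $\sum_iz_i\le k(1+4/\xi)$ at all times. After $T'$ updates, concavity of the logarithm gives
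$$T'\xi/16\le T'\ln(1+\xi/8)=\sum_i\ln z_i\le k\ln(1+4/\xi).\qquad\blacksquare$$

### 5.2. Proofs of Proposition 3.2 and Theorem 3.3

Fix a source $i$. By convexity, $\mathcal L_i(\bar h)\le\sum_t\alpha_t\mathcal L_i(h_{z^t})$.

*General loss.* Since $\phi_i\ge0$, taking a positive part does not increase the distance to $\phi_i$. Expanding the square and using (3.1),
$$\|u_{t+1}-\phi_i\|_i^2\le\|u_t-\phi_i\|_i^2+\xi+\beta^2-2\beta\big(\mathbb E_{D_i}\phi_{z^t}-\epsilon_i\big).$$
We sum over $t$ and use $\|u_1-\phi_i\|_i^2\le\epsilon_i$. Jensen's inequality gives $\mathcal L_i(h_{z^t})\le\mathbb E_{D_i}\phi_{z^t}$, and (i) follows.

*Squared loss.* Expanding the square gives
$$\|u_{t+1}-h_i\|_i^2=\beta_t\|h_{z^t}-h_i\|_i^2+(1-\beta_t)\epsilon_i-\beta_t(1-\beta_t)\mathcal L_i(h_{z^t}).$$
Let $S_t=\epsilon_i-\|u_t-h_i\|_i^2$, so that $S_1=0$ and $S_{r+1}\le\epsilon_i$. By (3.1),
$$S_{t+1}\ge\beta_tS_t+\beta_t(1-\beta_t)\mathcal L_i(h_{z^t})-\xi .$$
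Multiplying by $(t+1)(t+2)$ and summing, we obtain
$$\sum_{t=1}^r\frac{2t(t+1)}{t+2}\,\mathcal L_i(h_{z^t})\le(r+1)(r+2)(\epsilon_i+r\xi).$$
The weight on the left equals $2(t-1)+4/(t+2)$. By convexity of $1/(t+2)$, the weights sum to at least
$$r(r-1)+\frac{8r}{r+5}\ge r(r-1)+\frac{6r}{r+4}=\frac{r(r+1)(r+2)}{r+4}.$$
This proves (ii).

For Theorem 3.3, take $r=\lceil2/\delta^2\rceil$, $\beta=\delta/2$ and $\xi=\beta^2$ in (i). In (ii), take $r=\lceil8/\delta\rceil$ and $\xi=\delta/(10r)$.

Abort if a round exceeds $T$ updates, so that at most $rk(T+1)$ estimates are made. By Hoeffding's inequality, $O(\xi^{-2}\log(rkT/\rho))$ fresh samples per estimate make all of them accurate with probability at least $1-\rho$. On that event Lemma 3.1 rules out an abort. Given a table, the gaps are computed directly. $\blacksquare$

### 5.3. Proof of Proposition 3.4

We construct a nonnegative field $F(z)$ with a small weighted mean $z\cdot F(z)$. Unless $z$ encodes a good assignment, one coordinate of $F(z)$ is so large that averaging $r$ rules cannot hide it. We then realize $F-(z\cdot F)\mathbf 1$, up to scaling and a small error, as the vector of excess losses.

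The construction uses three lemmas, proved in the appendix. For $q\in[0,1]^V$, let $\operatorname{dec}(q)$ assign $0$ to $v$ if $q_v\le1/4$, assign $1$ if $q_v\ge3/4$, and assign $\bot$ otherwise. Let $B(v)$ consist of $v$ and the inputs of the gate that outputs $v$. Each node lies in at most three sets $B(v)$ and touches at most two gates.

**Lemma 5.1** (Polynomial Gates). *There are maps $p_v:[0,1]^V\to[0,1]$, each one of three fixed integer polynomials in the inputs of the gate that outputs $v$, with the following property. Define*
$$\Phi_{v,b}(q)=(b-q_v)\big(p_v(q)-q_v\big),\qquad b\in\{0,1\}.$$
*If $\operatorname{dec}(q)$ violates a gate, then $\Phi_{v,b}(q)\ge1/64$ for some output $v$ of that gate and some $b$.*

Fix an absolute rational constant $\kappa\in(0,2^{-10}]$ such that changing each coordinate in $B(v)$ by at most $2\kappa$, within $[0,1]$, changes $\Phi_{v,b}$ by at most $1/256$.

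**Lemma 5.2** (Ratios from Exponentials). *For each integer $K\ge2$ there are functions $Y,\chi$ of $(P_0,P_1)\in(0,\infty)^2$ with values in $[0,1]$. Each is an explicit sum of $O(\log K)$ terms $\pm e^{-tP_0-t'P_1}$, with rational $0\le t,t'\le O(K)$. Writing $m=P_0+P_1$, they satisfy:*

*(a) $\chi\cdot|Y-P_1/m|\le2\kappa$ everywhere;*

*(b) if $m\in[1/K,K]$, then $\chi\ge1-2\kappa$ and $|Y-P_1/m|\le2\kappa$.*

**Lemma 5.3** (Four-Point Identity). *Let $a\ge\mathbf 1$, $0\le\mu\le a$ and $\theta>0$. At every $z$ in the simplex,*
$$\left|\frac{E_{a+\theta\mu,\mathbf 1}-E_{a,\mathbf 1}-E_{a+\theta\mathbf 1,\mu}+E_{a,\mu}}{\theta}-\frac{\mu-(\mu\cdot z)\mathbf 1}{a\cdot z}\right|\le2\theta a .$$

**Step 1: A tree of assignments.** Set
$$d=\lceil160\ln(27r)\rceil,\qquad R=\lceil16/(\kappa\nu)\rceil,\qquad \Sigma=V\times\{0,1\}\times\{-1,1\}.$$
The main sources are indexed by the $N=(4n)^d$ words in $\Sigma^d$. For $z\in\Delta_N$ and a word $\sigma$ of length at most $d$, let
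$$\bar z_\sigma=(4n)^{|\sigma|}\sum_{j\text{ extends }\sigma}z_j .$$
Define $Z_\emptyset=\bar z_\emptyset=1$, and $Z_{\sigma c}=\bar z_{\sigma c}+\kappa Z_\sigma$ for $c\in\Sigma$. These are linear forms in $z$ with nonnegative coefficients, and
$$\bar z_\sigma\le Z_\sigma,\qquad Z_{\sigma c}\ge\kappa Z_\sigma,\qquad \operatorname{avg}_cZ_{\sigma c}\le(1+\kappa)Z_\sigma . \tag{5.1}$$
For $|\sigma|<d$, put
$$P_{\sigma vb}=\tfrac12\sum_{s=\pm1}Z_{\sigma(v,b,s)},\qquad m_{\sigma v}=P_{\sigma v0}+P_{\sigma v1},\qquad q^\sigma_v=P_{\sigma v1}/m_{\sigma v}.$$
Then
$$m_{\sigma v}\ge2\kappa Z_\sigma,\qquad \operatorname{avg}_vm_{\sigma v}=2\operatorname{avg}_cZ_{\sigma c}\le4Z_\sigma . \tag{5.2}$$
Call $z$ *good* if some $\operatorname{dec}(q^\sigma)$ violates fewer than $\nu n$ gates. Such a $\sigma$ can be found by trying all of them.

The signs in a word select the scale at which it reads the weights. Let $\lambda_\sigma$ be $R$ raised to the sum of the signs in $\sigma$. For $\lambda>0$, let $Y^\sigma_v$ and $\chi^\sigma_v$ be the functions of Lemma 5.2 with $K=R^3$, evaluated at $\lambda\lambda_\sigma(P_{\sigma v0},P_{\sigma v1})$. For $c=(v,b,s)$, define
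$$U_{\sigma c}=1+\chi^\sigma_v\,\Phi_{v,b}(Y^\sigma)\ge0,\qquad \psi_\emptyset=1,\qquad \psi_{\sigma c}=\psi_\sigma U_{\sigma c}.$$
Finally, for $j\in\Sigma^d$, let
$$F_j(z)=\int_0^\infty e^{-\lambda(1+\bar z_j/R^d)}\,\psi_j(z,\lambda)\,d\lambda\ \ge0 .$$

**Step 2: The weighted mean is small.** We claim that for every $z\in\Delta_N$,
$$z\cdot F(z)\le(301/300)^d. \tag{5.3}$$
Fix $\lambda$. By the definition of $\Phi$ and Lemma 5.2(a),
$$\chi_v^\sigma\sum_bP_{\sigma vb}\,\Phi_{v,b}(Y^\sigma)=m_{\sigma v}\,\chi^\sigma_v\,(q_v^\sigma-Y_v^\sigma)\big(p_v(Y^\sigma)-Y^\sigma_v\big)\le2\kappa\, m_{\sigma v}.$$
Together with (5.1) and (5.2), this gives
$$\operatorname{avg}_cZ_{\sigma c}U_{\sigma c}\le(1+2\kappa)(1+\kappa)Z_\sigma\le\tfrac{301}{300}Z_\sigma .$$
By induction on the length,
$$\sum_jz_j\psi_j=\operatorname{avg}_j\bar z_j\psi_j\le\operatorname{avg}_jZ_j\psi_j\le(301/300)^d.$$
Integrating against $e^{-\lambda}$ proves (5.3).

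**Step 3: One coordinate is large.** We claim that if $z$ is not good, then
$$\max_jF_j(z)\ge1.01^d/9. \tag{5.4}$$
We build $j$ one letter at a time, maintaining $\lambda_\sigma Z_\sigma\in[R^{-2},R^2]$. This holds for the empty word.

Call a node $v$ *heavy* if $m_{\sigma v}>8Z_\sigma/\nu$. By (5.2), fewer than $\nu n/2$ nodes are heavy, so fewer than $\nu n$ gates touch a heavy node. Since $z$ is not good, $\operatorname{dec}(q^\sigma)$ violates a gate with no heavy node. Take $(v,b)$ from Lemma 5.1 for that gate. Take $s=1$ if $\lambda_\sigma Z_\sigma<1$ and $s=-1$ otherwise, and append $c=(v,b,s)$.

The choice of $s$ gives $\lambda_{\sigma c}Z_\sigma\in[R^{-1},R]$. Moreover,
$$Z_\sigma/R\le\kappa Z_\sigma\le Z_{\sigma c}\le2m_{\sigma v}\le RZ_\sigma, \tag{5.5}$$
so the invariant is preserved.

Now let $\lambda\in[1/2,1]$. Every $v'\in B(v)$ has $m_{\sigma v'}/Z_\sigma\in[2/R,R]$, and hence $\lambda\lambda_\sigma m_{\sigma v'}\in[R^{-3},R^3]$. Lemma 5.2(b) and the choice of $\kappa$ give
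$$U_{\sigma c}\ge1+(1-2\kappa)\big(\tfrac1{64}-\tfrac1{256}\big)\ge1.01 .$$
The resulting word $j$ does not depend on $\lambda$, and $\bar z_j\le Z_j\le R^d$ by (5.5). Therefore
$$F_j(z)\ge1.01^d\int_{1/2}^1e^{-2\lambda}d\lambda\ge1.01^d/9 .$$

**Step 4: Expansion into simple fractions.** Each $U_{\sigma c}$ is a fixed integer polynomial in at most four functions from Lemma 5.2. It is therefore a sum of $R^{O(1)}$ terms $\pm e^{-\lambda\,\omega\cdot z}$, where $\omega\ge0$ is rational and
$$\omega\cdot z\le O(R^{d+3})\sum_{v'\in B(v)}m_{\sigma v'}\qquad\text{for all } z\in\Delta_N. \tag{5.6}$$
Let $\mu_j=NR^{-d}e_j$, so that $\mu_j\cdot z=\bar z_j/R^d$. Multiplying the $d$ factors of $\psi_j$ and integrating term by term gives the exact formula
$$F_j(z)=\sum_{l}\frac{\varsigma_{jl}}{a_{jl}\cdot z},\qquad \varsigma_{jl}\in\{-1,1\},$$
with $R^{O(d)}$ terms. Here $a_{jl}$ is $\mathbf 1+\mu_j$ plus one vector $\omega$ from each factor.

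Now average over $j$. We have $\operatorname{avg}_j\mu_j\cdot z\le1$. At any fixed level, (5.2) shows that the sum in (5.6) has average at most $12Z_\sigma$ over $v$. By (5.1), $Z_\sigma$ has average at most $2^d$ over $\sigma$. These bounds hold at every vertex of $\Delta_N$, so
$$\frac1N\sum_{j,l}a_{jl}\le\Gamma\,\mathbf 1\qquad\text{for an integer }\Gamma=R^{O(d)}. \tag{5.7}$$

**Step 5: Realizing the field.** Let $\theta=1/(2R^d\Gamma)$ and $G=R^d/\theta$. For each $(j,l)$, abbreviate $a=a_{jl}$, $\mu=\mu_j$ and $\varsigma=\varsigma_{jl}$. Create four points $x$, whose pairs of vectors $(a_x,w_x)$ are
$$\tfrac1N(a+\theta\mu,\ \varsigma G\mathbf 1),\qquad \tfrac1N(a,\ -\varsigma G\mathbf 1),\qquad \tfrac1N(a+\theta\mathbf 1,\ -\varsigma G\mu),\qquad \tfrac1N(a,\ \varsigma G\mu).$$
The field $E_{a,w}$ is linear in $w$ and invariant under rescaling of $a$. By Lemma 5.3, the four fields sum to $\varsigma(e_j-z_j\mathbf 1)/(a\cdot z)$, up to an error of at most $2\theta R^da/N$. Let $E=\sum_xE_{a_x,w_x}$. Summing the errors with (5.7),
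$$\big|E(z)-F(z)+(z\cdot F(z))\mathbf 1\big|\le\mathbf 1 . \tag{5.8}$$
We also have $a_x>0$, $|w_x|\le Ga_x$ and $\sum_xa_x\le8\Gamma\mathbf 1$.

**Step 6: The adaptation instance.** Let $M=16\Gamma$, and let every label be $y_0$. On the points of Step 5, define
$$D_i(x)=a_{x,i}/M,\qquad g_i(x)=w_{x,i}/(Ga_{x,i})\in[-1,1].$$
Put the remaining mass of $D_i$, which is at least $1/2$, on a private point $x_i$. Choose $g_i(x_i)\in[-1,1]$ so that $\mathbb E_{D_i}g_i=0$, and let $g_i=0$ elsewhere. Set
$$h_i=\tfrac12+\tau g_i,\qquad \tau=c_0/(MG),$$
where $c_0>0$ is a small rational constant depending on the loss.

To handle smoothed rules, add $N$ auxiliary sources. Each is concentrated on a new point of its own, where it predicts $1/2$, and it predicts $1/2+3\tau$ elsewhere. Thus $k=2N$. On the support of any main source, the plain average of all $k$ predictors is at least $1/2+\tau$. Smoothing mixes a prediction with this average, so it can only raise the prediction there.

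Given a rule $h$, let $z\in\Delta_N$ be its weights on the main sources, normalized. If they all vanish, take $z$ uniform. At a point of Step 5,
$$h(x)\ge\frac12+\frac\tau G\cdot\frac{w_x\cdot z}{a_x\cdot z},$$
and at a private point $h(x_i)\ge h_i(x_i)$. Since $\mathbb E_{D_i}h_i=1/2$, every main source satisfies
$$\mathbb E_{D_i}h\ge\frac12+\frac{\tau}{MG}E_i(z). \tag{5.9}$$

Let $\bar h$ be an $r$-ensemble, with weights $\alpha_t$ and associated vectors $z^t$. Some $\alpha_{t^*}$ is at least $1/r$. Suppose $z^{t^*}$ is not good, and take $j$ from (5.4). By (5.3), (5.8) and $F\ge0$,
$$\sum_t\alpha_tE_j(z^t)\ge\frac{1.01^d}{9r}-\Big(\frac{301}{300}\Big)^d-1\ge1 .$$
The last step holds because $\ln(1.01\cdot300/301)>1/160$, which gives $1.01^d\ge27r\,(301/300)^d$. By (5.9) and the tangent inequality for $\ell$,
$$\mathcal L_j(\bar h)\ge\ell(1/2)+\ell'(1/2)\,\frac{c_0}{(MG)^2}.$$

On the other hand, Taylor's theorem and $\mathbb E_{D_i}g_i=0$ give $\epsilon\le\ell(1/2)+Cc_0^2/(MG)^2$, where $C$ depends only on the loss. For small $c_0$, condition (A.1) holds and
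$$\mathcal L_j(\bar h)>\epsilon+\delta,\qquad \delta=c_1/(MG)^2,$$
with a rational constant $c_1>0$. Hence the heaviest rule of any $\delta$-accurate $r$-ensemble has a good weight vector.

Finally, $MG=R^{O(d)}$, so $\delta\ge\nu^{O(\log2r)}$. The instance has $NR^{O(d)}$ points, and its entries are rationals computed by the formulas above in time $(n/\nu)^{O(\log2r)}$. $\blacksquare$

### 5.4. Proof of Theorem 3.5

For (i) and (ii), take $\nu=1/n$. The decoded assignment then satisfies every gate. For fixed $r$ the reduction is polynomial, which proves (i).

For (ii), take $\log r=\lceil(\log n)^{1/\gamma}\rceil$, with logarithms in base two. The instance has $\log(k/\delta)=O(\log n\log r)$. Since $\log n\le(\log r)^\gamma$,
$$(\log(k/\delta))^{1-\gamma}=O\big((\log r)^{1-\gamma^2}\big)\le\log r$$
for large $n$. The assumed algorithm thus returns at most $r$ rules, and it solves Pure-Circuit in time $2^{O((\log n)^{1+1/\gamma})}$.

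For (iii), take the constant $\nu$ of (A.4). The accuracy in Proposition 3.4 is at least $(2r)^{-C}$ for a constant $C$. Given a small constant $\delta$, let $r=\lfloor\delta^{-1/C}/2\rfloor\ge\delta^{-1/(2C)}$. The reduction is polynomial, and every $\delta$-accurate $r$-ensemble meets its accuracy requirement. $\blacksquare$

## 6. Concluding Remarks

We have studied how many distribution-weighted rules an efficient algorithm must average to match the source loss on every target mixture. One rule is always enough in principle. In polynomial time, $O(\delta^{-2})$ rules are enough for any number of sources, while every fixed number is PPAD-hard at inverse-polynomial accuracy. The lower bounds concern convex combinations of rules, and they do not restrict other forms of predictor.

Two questions remain open. The polynomial lower bound relies on (A.4), and assuming only quasi-polynomial hardness of PPAD we obtain an almost polynomial one. We also do not determine the exact exponent of $1/\delta$.

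## References

[1] I. Anagnostides, A. Kalavasis, T. Sandholm, M. Zampetakis. On the complexity of computing sparse equilibria and lower bounds for no-regret learning in games. ITCS, 2024.

[2] Y. Babichenko, C. Papadimitriou, A. Rubinstein. Can almost everybody be almost happy? ITCS, 2016.

[3] R. Chen, B. Lucier, Y. Singer, V. Syrgkanis. Robust optimization for non-convex objectives. NeurIPS, 2017.

[4] B. Codenotti, A. Saberi, K. Varadarajan, Y. Ye. Leontief economies encode nonzero sum two-player games. SODA, 2006.

[5] C. Cortes, M. Mohri, A. T. Suresh, N. Zhang. A discriminative technique for multiple-source adaptation. ICML, 2021.

[6] C. Cortes, M. Mohri, Y. Zhong. A theoretical framework for modular learning of robust generative models. arXiv:2602.17554, 2026.

[7] G. Debreu. Excess demand functions. *Journal of Mathematical Economics*, 1974.

[8] A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. FOCS, 2022. arXiv:2209.15149.

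[9] A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos. Fisher markets with approximately optimal bundles and the need for a PCP theorem for PPAD. arXiv:2604.27276, 2026.

[10] D. Foster, N. Golowich, S. Kakade. Hardness of independent learning and sparse equilibrium computation in Markov games. ICML, 2023.

[11] Y. Freund, R. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 1999.

[12] R. Garg, S. Kapoor. Auction algorithms for market equilibrium. *Mathematics of Operations Research*, 2006.

[13] E. Hazan, S. Kakade. (Weak) calibration is computationally hard. COLT, 2012.

[14] J. Hoffman, M. Mohri, N. Zhang. Algorithms and theory for multiple-source adaptation. NeurIPS, 2018.

[15] L.-S. Huang, S.-H. Teng. On the approximation and smoothed complexity of Leontief market equilibria. arXiv:cs/0602090, 2006.

[16] P. Klein, N. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing*, 2015.

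[17] S. Lacoste-Julien, M. Schmidt, F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

[18] Y. Mansour, M. Mohri, A. Rostamizadeh. Domain adaptation with multiple sources. NIPS, 2008.

[19] Y. Mansour, M. Mohri, A. Rostamizadeh. Multiple source adaptation and the Rényi divergence. UAI, 2009.

[20] B. Peng, A. Rubinstein. The complexity of approximate (coarse) correlated equilibrium for incomplete information games. COLT, 2024.

[21] G. Shafer, V. Vovk. *Probability and Finance: It's Only a Game!* Wiley, 2001.

[22] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## Appendix A

### A.1. Proof of Lemma 5.1

For $c\in\{3/8,5/8\}$, let $H_c(t)=\Pr[\operatorname{Bin}(256,t)\ge256c]$, an integer polynomial in $t$. Chebyshev's inequality gives $H_c(t)\le1/16$ for $t\le c-1/8$, and $H_c(t)\ge15/16$ for $t\ge c+1/8$.

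For the output of a NOR gate with input values $t,t'$, use $(1-H_{3/8}(t))(1-H_{3/8}(t'))$. For the two outputs of a PURIFY gate with input value $t$, use $H_{3/8}(t)$ and $H_{5/8}(t)$.

Suppose that $|p_v(q)-q_v|\le1/8$ at every output of a gate. Then an output decodes to $0$ when $p_v\le1/8$, and to $1$ when $p_v\ge7/8$. We check that the gate is satisfied.

- For NOR, two inputs decoded as $0$ give $p_v\ge(15/16)^2>7/8$. An input decoded as $1$ gives $p_v\le1/16$.
- For PURIFY, the first output is $1$ if $t\ge1/2$, and the second is $0$ if $t\le1/2$. Both are $0$ if $t\le1/4$, and both are $1$ if $t\ge3/4$.

A violated gate therefore has an output with $|p_v-q_v|>1/8$. Take $b=1$ if $p_v>q_v$, and $b=0$ otherwise. Since $p_v\in[0,1]$, we get $\Phi_{v,b}(q)\ge(p_v-q_v)^2>1/64$. $\blacksquare$

### A.2. Proof of Lemma 5.2

Let $\chi=e^{-\kappa m/K}-e^{-Km/\kappa}\in[0,1]$. We use $e^{-1/\kappa}\le\kappa$ throughout. For $m\in[1/K,K]$ we have $\chi\ge1-2\kappa$. For $m$ outside $I=[\kappa^2/K,\,K/\kappa^2]$ we have $\chi\le\kappa$. It thus suffices to construct $Y\in[0,1]$ with $|Y-P_1/m|\le2\kappa$ whenever $m\in I$.

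Let $t_l=(1+\kappa)^l\kappa^3/K$, and let $J=O(\log K)$ be the first index with $t_J\ge K/\kappa^3$. Define
$$Y=\sum_{l=0}^{J-1}\big(e^{-t_lP_1}-e^{-t_{l+1}P_1}\big)e^{-t_lP_0}=\sum_{l=0}^{J-1}\int_{t_l}^{t_{l+1}}P_1e^{-tP_1-t_lP_0}\,dt .$$
On the $l$-th interval, $t/(1+\kappa)\le t_l\le t$. Hence
$$\frac{P_1}{m}\big(e^{-t_0m}-e^{-t_Jm}\big)\le Y\le\frac{P_1}{P_1+P_0/(1+\kappa)}\le\min\Big\{1,\ (1+\kappa)\frac{P_1}{m}\Big\}.$$
For $m\in I$ we have $t_0m\le\kappa$ and $t_Jm\ge1/\kappa$, so the left side is at least $(1-2\kappa)P_1/m$. $\blacksquare$

### A.3. Proof of Lemma 5.3

Write $A=a\cdot z\ge1$ and $W=\mu\cdot z\in[0,A]$. Since $\mathbf 1\cdot z=1$,
$$\frac{E_{a+\theta\mu,\mathbf 1}-E_{a,\mathbf 1}}{\theta}=\frac{A\mu-Wa}{A(A+\theta W)},\qquad \frac{E_{a+\theta\mathbf 1,\mu}-E_{a,\mu}}{\theta}=\frac{W(A\mathbf 1-a)}{A(A+\theta)} .$$
If both denominators are replaced by $A^2$, the difference of these two expressions is exactly $(\mu-W\mathbf 1)/A$.

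The two numerators are bounded in absolute value by $Aa$ and $A^2a$, respectively. The replacement changes the reciprocal denominators by at most $\theta/A^2$ and $\theta/A^3$, respectively. Each expression therefore changes by at most $\theta a/A\le\theta a$. $\blacksquare$
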